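# Iterated bagging recovers the Support Vector Machine solution in O(ln ln n) rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bárcenas, González-Lima and Quiroz proved that a random subsample carries feasible multipliers approximating the support vector machine (SVM) of the complete data, provided that this machine has very few support vectors. Their multipliers are built from the complete solution. We remove the sparsity hypotheses and compute the multipliers by solving only problems of subsample size. For the linear, polynomial and Gaussian kernels, $O(\ln\ln n+\epsilon^{-2})$ rounds of bagging give expected uniform error at most $\epsilon$ on every data set in a fixed bounded region. Examples show that the procedure needs both terms.

## 1 Introduction

In two-class supervised learning, a rule for labeling new points is fitted to examples $(X_i,y_i)$, $i\le n$, with $X_i\in\mathcal S\subset\mathbb R^d$ and $y_i=\pm1$. Let $K(x,z)=\langle\phi(x),\phi(z)\rangle$ be a kernel with $K(x,x)\le\kappa^2$ on $\mathcal S$. The soft margin SVM [1] minimizes
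$$\tfrac12\|w\|^2+C\sum_i\big(1-y_i(\langle w,\phi(X_i)\rangle+b)\big)_+ .$$
For $\alpha\in\mathbb R^n$ put $w_\alpha=\sum_i y_i\alpha_i\phi(X_i)$ and $g_\alpha(x)=\langle w_\alpha,\phi(x)\rangle$. The dual problem is
$$\text{maximize } D(\alpha)=\sum_i\alpha_i-\tfrac12\|w_\alpha\|^2\quad\text{on}\quad \mathcal F=\Big\{\alpha\in[0,C]^n:\sum_i y_i\alpha_i=0\Big\}.\tag{1}$$

Suppose that $n_+$ labels are positive, with $0<n_+<n$. Given $w_\alpha$, the best offsets fill the interval between the $n_+$-th and $(n_++1)$-th smallest of the numbers $y_i-g_\alpha(X_i)$. Let $b(\alpha)$ be its midpoint (or the common label, if all labels agree), and put $f_\alpha=g_\alpha+b(\alpha)$. Then, in the supremum norm on $\mathcal S$,
$$\|f_\alpha-f_{\alpha'}\|_\infty\le2\|g_\alpha-g_{\alpha'}\|_\infty.\tag{2}$$
If $\alpha^*$ solves (1), we write $w^*,g^*,f^*$ for the corresponding objects and $\mathrm{class}_{\rm full}=\operatorname{sgn}f^*$.

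Problem (1) is expensive for large $n$, and working with parts of the data is an old remedy. Osuna, Freund and Girosi [2] optimize over changing working sets. Camelo, González-Lima and Quiroz [3] enlarge a subsample by nearest neighbors.

In support of such methods, Bárcenas, González-Lima and Quiroz [4, Theorem 1] consider a random subsample of size $\lceil\delta n\rceil$. They show that it carries feasible multipliers $\beta$ with $g_\beta$ uniformly close to $g^*/M$, for a bounded factor $M$. They assume that there are $o_{\Pr}((n/\ln^2n)^{1/d})$ support vectors, with boundedly many in each small cube. Their $\beta$ is obtained by moving the coordinates of $\alpha^*$, so (1) must be solved first.

Later sampling results do not close this gap. Positive-weight kernel quadrature on random nodes [5, 6] compresses an expansion that is already known. The optimal dimension-free bounds of Alishahi, Munteanu, Omlor and Phillips [7] call for a sample at least linear in the inverse regularization parameter, which here is of order $n$.

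Closer to our approach is the CoCoA+ method of Ma et al. [8], which combines the solutions of dual subproblems on the blocks of a partition. Its error is $O(1/t)$ after $t$ rounds, or $O(1/t^2)$ with acceleration [9], with constants that grow with $n$. For fixed $C$ and a random partition, the accelerated bound guarantees a small error in $D$ after order $\sqrt n$ rounds. Linear rates are known with data-dependent constants [10]. Ioannou, Mendler-Dünner and Parnell [11] redraw the partition at each round, and Mendler-Dünner and Lucchi [12] analyze this device for smooth unconstrained problems. Wang et al. [13] give a multi-round estimator for the linear SVM under regularity conditions on the distribution.

We show that, with redrawn partitions, the dependence on $n$ drops to $\ln\ln n$ for the three kernels used in [4]. This holds for the hinge loss with its offset, with no distributional or conditioning assumption. We then obtain the conclusion of [4] for every Lipschitz kernel, for every $M>1/\delta$, without either sparsity hypothesis, and with computed multipliers.

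Section 2 describes the procedure. Section 3 proves the upper bounds and then the lower bounds. Section 4 concludes.

## 2 Iterated bagging for support vectors

Fix integers $L\ge2$ and $t\ge1$, and numbers $0<\delta<1$ and $M>1/\delta$. For a set $R$ of indices, let $\mathcal F(R)$ consist of the vectors in $\mathcal F$ supported on $R$.

*Procedure Iterated bagging SVM*

- (i) Start from $\alpha=\alpha^0=0$.
- (ii) Assign each example, independently and uniformly, to one of $L$ bags $R_1,\dots,R_L$.
- (iii) For each bag, find $z^k$ maximizing $D(\alpha+Lz)$ over the $z$ supported on $R_k$ with $\alpha+z\in\mathcal F$. We call such $z$ *admissible*. Replace $\alpha$ by $\alpha^+=\alpha+\sum_kz^k$.
- (iv) Perform (ii)–(iii) a total of $t$ times, and call the result $\alpha^t$.
- (v) Draw a uniform subsample $\mathcal M$ of size $\lceil\delta n\rceil$. Let $\beta$ minimize $\|g_{\alpha^t}-Mg_\beta\|_\infty$ over $\mathcal F(\mathcal M)$. Output $\mathrm{class}_{\rm sub}=\operatorname{sgn}(g_\beta+b(M\beta)/M)$.

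We make three comments.

1. The bags are disjoint, so $\alpha^+\in\mathcal F$. Also,
$$D(\alpha+Lz)-D(\alpha)=L\sum_{i\in R_k}z_i\big(1-y_ig_\alpha(X_i)\big)-\tfrac{L^2}2\|w_z\|^2 .$$
Each subproblem is therefore of SVM type, and the other bags enter it only through $g_\alpha$.

2. The first round is ordinary bagging: it averages the vectors $w$ of $L$ machines trained with cost $LC$. Later rounds are those of CoCoA+ with repartitioning [8, 11], with the equality constraint imposed in each bag. Our contribution is the analysis.

3. Some use of the data outside $\mathcal M$ is unavoidable. For a constant kernel and fair random labels, $\mathrm{class}_{\rm full}$ is the majority label. This label cannot be predicted from $\mathcal M$ with probability tending to one.

## 3 Theoretical results

The letter $c$ denotes positive absolute constants, and $\operatorname{Var}W=E\|W-EW\|^2$. The $\gamma_i$ are independent standard Gaussians and the $\sigma_i$ are independent fair signs. "With high probability" means with probability tending to one as $n\to\infty$.

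Besides the minimax theorem, we use two standard facts. The Gaussian Poincaré inequality states that $\operatorname{Var}F(\gamma)\le E\|\nabla F(\gamma)\|_{HS}^2$ for Lipschitz maps $F$ between Euclidean spaces. The contraction inequality [14, Lemma 5] states that, for real functions $A,a_i$ on any set and $\rho$-Lipschitz functions $h_i$,
$$E\sup\Big[A+\sum_i\sigma_ih_i(a_i)\Big]\le E\sup\Big[A+\rho\sum_i\sigma_ia_i\Big].\tag{3}$$

The following hypothesis is needed only for step (v).

**(H)** The pairs $(X_i,y_i)$ are i.i.d. The law $\mu$ of $X_i$ has compact support $\mathcal S$. For some $a_0,\eta_0>0$, every ball of radius $h\le1$ centered in $\mathcal S$ has mass at least $a_0h^d$, and $\eta_0\le\Pr(y_i=1\mid X_i)\le1-\eta_0$. The kernel is Lipschitz in each variable, with constant $L_K$.

These conditions follow from the distributional and kernel assumptions used in the proofs of [4]. To compare signs we also use the indecision condition of that paper:
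$$\lim_{\epsilon\to0}\limsup_n\mu(|f^*|\le\epsilon)=0\quad\text{a.s.}\tag{4}$$

The sparsity hypothesis of [4] has to be removed, because **under (H) the number $q$ of support vectors is never $o_{\Pr}(n)$**. To see this, fix all the data except $y_i$, with both labels present among the other points. Suppose that $\alpha_i^*=0$ for both values of $y_i$. The problem without point $i$ then has optimal offsets $b_+,b_-$ with $b_+-b_-\ge2$. Its dual solutions $\alpha$ are nonzero, and complementary slackness gives
$$\|w_\alpha\|^2=\sum_j\alpha_jy_jg_\alpha(X_j)\le\tfrac12(2-b_++b_-)\sum_j\alpha_j .$$
Thus $w_\alpha=0$ and $b_\pm=\pm1$. The offset $0$ is then optimal too, which forces $\alpha_j=C$ for all $j\ne i$. So for at least one value of $y_i$, either $\alpha_i^*>0$ or $q\ge n-1$. Averaging over $i$ gives $Eq/n+\Pr(q\ge n-1)\ge\eta_0-o(1)$.

The kernel enters our bound on the number of rounds through one quantity. Put $\psi(x)=(\phi(x),\kappa)$, so that $\|\psi(x)\|^2\le2\kappa^2$.

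**Definition 1.** For vectors $(u_i)_{i\in J}$ and $0<\theta\le1$, let
$$e_\theta(J)^2=E\min_{x\in[-\theta,\theta]^J}\Big\|\sum_{i\in J}(\gamma_i-x_i)u_i\Big\|^2 .$$
Set $\Lambda_n=\kappa^2+\sup\theta^2e_\theta(J)^2$. The supremum runs over $\theta$ and over all families of at most $n$ vectors of the form $\lambda\psi(x)$, with $|\lambda|\le1$ and $x\in\mathcal S$.

**Proposition 1.** *Suppose that $\psi(\mathcal S)$ lies within distance $\omega_r$ of a subspace of dimension at most $r$.*

*(a) $\Lambda_n\le\kappa^2+(\sqrt n\,\omega_r+\kappa\sqrt{2r})^2$.*

*(b) If $\omega_r\le Ar^{-\nu}$ for all $r\ge 1$, with $\nu>1/2$, then $\Lambda_n$ is bounded by a constant depending only on $A,\nu,\kappa$.*

*Proof:* We project and then truncate, as in Lyubarskii and Vershynin [15]. Write $Uz=\sum_{i\in J}z_iu_i$, and let $V$ be the given subspace. Let $P$ be the orthogonal projection of $\mathbb R^J$ onto $U^\top V$, and put $\ell_i=P_{ii}$. Then $\sum_i\ell_i\le r$ and $(P\gamma)_i\sim N(0,\ell_i)$. The range of $U(I-P)$ is orthogonal to $V$, so
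$$E\|U(I-P)\gamma\|^2\le|J|\,\omega_r^2 .$$

Fix $J'\subset J$. For $i\notin J'$, let $x_i$ be the point of $[-\theta,\theta]$ nearest to $(P\gamma)_i$. The map $F(\gamma)=\sum_{i\notin J'}((P\gamma)_i-x_i)u_i$ is odd. Its derivative is $UQP$, where $Q$ is the diagonal indicator matrix of $\{i\notin J':|(P\gamma)_i|>\theta\}$. By the Poincaré inequality,
$$E\|F\|^2\le2\kappa^2\sum_{i\notin J'}\Pr(|(P\gamma)_i|>\theta).$$

The vector $(P\gamma)_{J'}$ has covariance at most $I$, so adding an independent centered Gaussian vector makes it standard. Squared distance to a convex set is convex. By Jensen's inequality, the coordinates in $J'$ therefore contribute at most $e_\theta(J')$ in $L^2$. Altogether,
$$e_\theta(J)\le e_\theta(J')+\sqrt{|J|}\,\omega_r+\kappa\Big(2\sum_{i\notin J'}\Pr(|(P\gamma)_i|>\theta)\Big)^{1/2}.\tag{5}$$
Taking $J'=\emptyset$ and using Chebyshev's inequality proves (a).

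For (b), choose $\rho\in(1/(2\nu),1)$ and an integer $p$ with $p\rho<p-1$. If $|J|\le4^{k+1}/\theta^2$, take $r=r_k=\lceil4^{k\rho}\rceil$ and $J'=\{i:\ell_i>\theta^2r_k4^{-k}\}$. Then $|J'|\le4^k/\theta^2$. By Markov's inequality for the $2p$-th moment, the last two terms of (5) add up to at most
$$\theta^{-1}\Big[2^{k+1}Ar_k^{-\nu}+\kappa\big(2\,E\gamma_1^{2p}\;r_k^p\,4^{-k(p-1)}\big)^{1/2}\Big].$$
The bracket is summable in $k\ge0$. Iterate until $|J|\le\theta^{-2}$, where the choice $x=0$ gives $e_\theta(J)\le\sqrt2\kappa/\theta$. $\square$

This has three consequences when $\mathcal S$ is bounded.

- If the feature space has dimension $r$, as for linear and polynomial kernels, then $\Lambda_n\le c\kappa^2r$.
- For the Gaussian kernel, $\Lambda_n=O(1)$. Indeed, write $e^{-s\|x-z\|^2}=e^{-s\|x\|^2}e^{-s\|z\|^2}\sum_k(2s\langle x,z\rangle)^k/k!$. The terms with $k\le p$ use at most $(p+1)^d$ features, and the remainder decays faster than any power of $p$.
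- For any Lipschitz kernel, $\Lambda_n=O(n^{d/(d+1)})$. Here $\|\psi(x)-\psi(z)\|^2\le2L_K\|x-z\|$, so a net gives $\omega_r^2=O(r^{-1/d})$.

Next we show that one bag can imitate a sum over all the data, without bias and with weights close to one. These are calibration weights in the sense of survey sampling [16]. The proof keeps a negative term through symmetrization, as in [17].

**Proposition 2.** *Let $v_i=\lambda_i\psi(X_i)$ with $|\lambda_i|\le C$, for $i$ in a subset of $\{1,\dots,n\}$. Let the $\xi_i$ be independent Bernoulli$(1/L)$ variables, and let $0<\theta\le1$. There are weights $\pi_i=\pi_i(\xi)\in[1-\theta,1+\theta]$ such that*
$$E[L\xi_i\pi_i]=1\ \text{ for all } i,\qquad E\Big\|\sum_i(L\xi_i\pi_i-1)v_i\Big\|^2\le\frac{64\,C^2L^2\Lambda_n}{\theta^2}.$$

*Proof:* The maps $\xi\mapsto\pi(\xi)$ form a compact convex set of finite dimension. Let $V$ be the least value of the last expectation among the unbiased maps. Introduce multipliers $\nu_i$ for the constraints, and write $\frac12\|v\|^2=\sup_u[\langle u,v\rangle-\frac12\|u\|^2]$. With $a_i=\nu_i+\langle u,v_i\rangle$, two applications of the minimax theorem give
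$$\frac V2=\sup_\nu E\sup_u\Big[\sum_ia_i-L\sum_i\xi_i(a_i+\theta|a_i|)-\tfrac12\|u\|^2\Big].$$

Fix $\nu$, and let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality, replacing $\sum_i a_i$ by $L\sum_i\xi_i'a_i$ can only increase the expectation. For $h(a)=a+\theta|a|/2$,
$$\xi'_ia-\xi_i(a+\theta|a|)=(\xi_i'-\xi_i)h(a)-\tfrac\theta2(\xi_i+\xi_i')|a| .$$
Condition on $J=\{i:\xi_i\ne\xi_i'\}$ and discard the nonpositive terms with $i\notin J$. On $J$, the differences $\xi'_i-\xi_i$ are independent fair signs. The function $h$ is Lipschitz with constant $3/2\le2E|\gamma_1|$. By (3) and Jensen's inequality, the conditional expectation is at most
$$E\sup_u\Big[L\sum_{i\in J}\big(2\gamma_ia_i-\tfrac\theta2|a_i|\big)-\tfrac12\|u\|^2\Big].$$

Let $x(\gamma)$ minimize $\|\sum_J(\gamma_i-x_i)v_i\|$ over $[-\theta/4,\theta/4]^J$, taking the minimizer of least Euclidean norm. Since $-\frac\theta2|a_i|\le-2x_ia_i$, the supremum is at most
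$$2L\sum_J(\gamma_i-x_i)\nu_i+2L^2\Big\|\sum_J(\gamma_i-x_i)v_i\Big\|^2 .$$
The first term has mean zero, because $x(\gamma)$ is odd. The second has mean at most $32C^2L^2\Lambda_n/\theta^2$. $\square$

The last proposition deals with step (v). Its proof uses ridge weights, as in Bach [18].

**Proposition 3.** *Under (H), for fixed $C$, $\delta$ and $M>1/\delta$,*
$$E\sup_{\alpha\in\mathcal F}\ \min_{\beta\in\mathcal F(\mathcal M)}\|g_\alpha-Mg_\beta\|_\infty=O(\rho_n),\qquad\rho_n=\ln n\,\Big(\frac{\ln n}n\Big)^{1/(2d)}.$$

*Proof:* Fix $\delta'\in(1/M,\delta)$, and let the $\xi_i$ be independent Bernoulli$(\delta')$ variables. They can be coupled with $\mathcal M$ so that $R=\{i:\xi_i=1\}\subset\mathcal M$, except with exponentially small probability. The error never exceeds $C\kappa^2n$, so we may replace $\mathcal M$ by $R$.

For a signed measure $\nu$ on $\mathcal S$ of total variation at most one, put $h_i=\int K(X_i,x)\,d\nu(x)$. Linear programming duality gives
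$$\max_{\beta\in\mathcal F(R)}\int g_\beta\,d\nu=\min_bC\sum_i\xi_i(y_i(h_i+b))_+ .$$
Since $|h_i|\le\kappa^2$, the minimum is attained with $|b|\le\kappa^2$. For that $b$ and any $\alpha\in\mathcal F$, we have $\int g_\alpha\,d\nu\le C\sum_i(y_i(h_i+b))_+$. By the minimax theorem, the error is at most
$$C\sup_{a\in\mathcal A}\sum_iZ_i(a_i),\qquad Z_i(s)=(1-M\xi_i)(y_is)_+ ,$$
where $\mathcal A$ consists of all the vectors $(h_i+b)_i$ with $\nu$ as above and $|b|\le\kappa^2$.

Condition on the $X_i$. The $Z_i$ are independent and $M$-Lipschitz. They satisfy $EZ_i(s)\le-2M\theta|s|$, where $\theta=(M\delta'-1)\eta_0/(2M)$. Symmetrizing $Z_i-EZ_i$ and applying (3), we bound the expected error by
$$2CM\,E\sup_{a\in\mathcal A}\sum_i(\sigma_ia_i-\theta|a_i|).\tag{6}$$
The supremum is at most $2\kappa^2n$, so events of probability $O(n^{-3})$ can be ignored.

Let $k=\lceil20\theta^{-2}\ln n\rceil$. By Chernoff's bound there is $h=O((\ln n/n)^{1/d})$ such that, outside such an event, every $X_i$ has at least $k$ sample points within distance $h$. Put
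$$\Psi z=\sum_iz_i\psi(X_i),\qquad\tau=2L_Khk,\qquad A=\Psi^\top\Psi(\Psi^\top\Psi+\tau I)^{-1}.$$
For the $i$-th coordinate vector $e_i$,
$$\|Ae_i\|^2\le A_{ii}=\min_z\big[\|z\|^2+\|\Psi(e_i-z)\|^2/\tau\big]\le2/k .$$
The last inequality follows by taking $z$ uniform on $k$ of those neighbors. Hoeffding's inequality now gives $\|A\sigma\|_\infty\le\theta$, except with probability $2n^{-4}$.

When $\|A\sigma\|_\infty\le\theta$, the supremum in (6) is at most
$$\sup_{a\in\mathcal A}\langle z,a\rangle\le\sup_{x\in\mathcal S}|\langle(\phi(x),0),\Psi z\rangle|+|\langle(0,\kappa),\Psi z\rangle|,\qquad z=(I-A)\sigma .$$
Since $\|\Psi(I-A)\|\le\sqrt\tau/2$, each inner product on the right is a sum of random signs whose coefficient vector has norm at most $\kappa\sqrt\tau/2$. Since $\|z\|_1\le n$, replacing $\mathcal S$ by an $n^{-2}$-net costs at most $L_K/n$. The net has $O(n^{2d})$ points, so the expected maximum over it is $O(\sqrt{\tau\ln n})=O(\rho_n)$. $\square$

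### 3.1 Stability of the SVM solution

Put $G(\alpha)=D(\alpha^*)-D(\alpha)$. In the first theorem the data are arbitrary, and only the bags are random.

**Theorem 1.** *Let $n\ge3$, $\epsilon>0$ and $B=C^2L^2\Lambda_n$. For every training set and every choice of maximizers in step (iii), $EG(\alpha^t)\le\epsilon$ as soon as*
$$t\ \ge\ 5\ln\ln n+cL\ln\Big(2+\frac{B+CL}\epsilon\Big)+\frac{cB}\epsilon .$$
*Moreover, $\|g_{\alpha^t}-g^*\|_\infty^2\le2\kappa^2G(\alpha^t)$.*

In particular, fix $C$, $L$, a bounded $\mathcal S$, and a linear, polynomial or Gaussian kernel. By (2), $O(\ln\ln n+\epsilon^{-2})$ rounds give $E\|f_{\alpha^t}-f^*\|_\infty\le\epsilon$.

*Proof:* We may assume that both labels occur. Let $m_i=1-y_if^*(X_i)$ and $A=\sum_i\alpha_i^*$. For any $\alpha\in\mathbb R^n$ with $\sum_i y_i\alpha_i=0$, expanding the square gives
$$G(\alpha)=\sum_i(\alpha_i^*-\alpha_i)m_i+\tfrac12\|w^*-w_\alpha\|^2 .\tag{7}$$
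If $\alpha\in\mathcal F$, each term of the sum is nonnegative by the optimality conditions. This proves the last assertion. We also have $\sum_i\alpha_i^*m_i=A-\|w^*\|^2\le A$.

The vector $\alpha^+$ is the average of the vectors $\alpha+Lz^k$, the function $G$ is convex, and $z=0$ is admissible. Hence
$$G(\alpha^{t+1})\le G(\alpha^t)\le G(0)\le A\le Cn .$$
Fix the current iterate $\alpha$, and let $\xi$ be the indicator vector of $R_1$. The bags have the same law, so every admissible $z=z(\xi)$ satisfies
$$EG(\alpha^+)\le EG(\alpha+Lz).\tag{8}$$
We will construct two such vectors, one for a long step and one for a short step.

*Weights.* Let $\Delta\ne0$ satisfy $\alpha+\Delta\in\mathcal F$. Put $I_\pm=\{i:\pm y_i\Delta_i>0\}$ and $U=\|\Delta\|_1/2$, so that $\sum_{I_+}|\Delta_i|=\sum_{I_-}|\Delta_i|=U$. Apply Proposition 2 with $v_i=|\Delta_i|\psi(X_i)$, separately on $I_+$ and on $I_-$. Define
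$$W_\pm=L\sum_{I_\pm}\xi_i\pi_i|\Delta_i|\phi(X_i),\qquad p_\pm=\frac LU\sum_{I_\pm}\xi_i\pi_i|\Delta_i| .$$
The variables attached to $I_+$ are independent of those attached to $I_-$. We have $Ep_\pm=1$, $E(W_+-W_-)=w_\Delta$, $\|W_\pm\|\le\kappa Up_\pm$, and
$$\operatorname{Var}W_\pm+\kappa^2U^2\operatorname{Var}p_\pm\le64B/\theta^2 .\tag{9}$$
Let $p_\pm^\circ$ be defined like $p_\pm$, with all weights equal to one. It has mean one and variance at most $CL/U$, and $|p_\pm-p_\pm^\circ|\le\theta p_\pm^\circ$.

*The long step.* We claim that, with $B'=B+CL$,
$$EG(\alpha^+)\le c\big(\theta G(\alpha)+B'/\theta^4\big),\qquad0<\theta\le1 .\tag{10}$$
Let $T=2CL/\theta^2$. The claim follows from monotonicity if $\theta>1/2$ or $A\le2T$, so assume that neither holds.

Consider $\Delta=(1-\lambda)\alpha^*-\alpha$ for $\lambda=0$ and for $\lambda=2T/A$. These two vectors are at $\ell_1$ distance $2T$, so one of them has $\|\Delta\|_1\ge T$. Choose that one. Then $CL/U\le\theta^2$ and $\lambda A\le2T$.

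Put $s_\pm=\min(1,p_\mp/p_\pm)$, with $s_\pm=1$ if $p_\pm=0$. Define
$$z_i=(1-\theta)s_\pm\xi_i\pi_i\Delta_i\quad(i\in I_\pm),$$
and $z_i=0$ elsewhere. The coefficient of $\Delta_i$ lies in $[0,1]$, and $s_+p_+=s_-p_-$. Thus $z$ is admissible.

We first bound the quadratic term of (7) at $\alpha+Lz$. We have
$$Lw_z=(1-\theta)(s_+W_+-s_-W_-),\qquad\sum_\pm(1-s_\pm)\|W_\pm\|\le\kappa U|p_+-p_-| .$$
Therefore
$$\|w^*-w_\alpha-Lw_z\|\le\theta\|w^*-w_\alpha\|+\lambda\|w^*\|+\sum_\pm\|W_\pm-EW_\pm\|+\kappa U|p_+-p_-| .$$
Here $\lambda\|w^*\|\le2\kappa T$ and $\kappa^2C^2L^2\le B$. By (7) and (9), the mean square is at most $c(\theta^2G(\alpha)+B/\theta^4)$.

For the linear term, note that $1-s_\pm\le|p_+-1|+|p_--1|$. For each $i$ and either sign,
$$E[(p^\circ_\pm-1)^2\mid\xi_i=1]\le CL/U+(CL/U)^2\le2\theta^2 .$$
It follows that $E[1-s_\pm\mid\xi_i=1]\le c\theta$. Hence $E[Lz_i]=\zeta_i\Delta_i$ with $\zeta_i\in[0,1]$ and $1-\zeta_i\le c\theta$. The numbers $(\alpha^*_i-\alpha_i)m_i$ and $\alpha_i^*m_i$ are nonnegative, so the expected linear term is
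$$\sum_i(1-\zeta_i)(\alpha_i^*-\alpha_i)m_i+\lambda\sum_i\zeta_i\alpha_i^*m_i\le c\theta G(\alpha)+2T .$$
Together with (8), this proves (10).

*The short step.* We claim that
$$EG(\alpha^+)\le(1-s)G(\alpha)+cs^2B,\qquad0\le s\le\frac1{3L}.\tag{11}$$
We may assume $\alpha\ne\alpha^*$. Take $\Delta=\alpha^*-\alpha$ and $\theta=1/2$, and put $z_i=s\,p_\mp\xi_i\pi_i\Delta_i$ on $I_\pm$, with $z_i=0$ elsewhere. Since $p_\mp\pi_i\le9L/4$, the coefficient of $\Delta_i$ lies in $[0,1]$. The sets $I_\pm$ contribute $\pm s\,p_+p_-U/L$ to $\sum_i y_iz_i$. Thus $z$ is admissible.

By independence, $E[Lz]=s\Delta$. Since $G$ is a convex quadratic and $Lw_z=s(p_-W_+-p_+W_-)$,
$$EG(\alpha+Lz)\le(1-s)G(\alpha)+s^2\big(\operatorname{Var}(p_-W_+)+\operatorname{Var}(p_+W_-)\big).$$
Independence also gives
$$\operatorname{Var}(p_-W_+)=\operatorname{Var}W_++\operatorname{Var}(p_-)\,E\|W_+\|^2\le cB+\kappa^2U^2\operatorname{Var}(p_-)\,Ep_+^2 .$$
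We have $Ep_\pm^2\le\frac94(1+CL/U)$. If $U\ge CL$, the last term is at most $cB$ by (9). If $U<CL$, it is at most $\kappa^2U^2(9CL/(2U))^2\le cB$. The other variance is symmetric, and (11) follows.

*Counting rounds.* Write $G_t=EG(\alpha^t)$, and let $c\ge1$ serve in both (10) and (11). While $G_t\ge B'$, use (10) with $\theta=(B'/G_t)^{1/5}$. The ratio $x_t=G_t/((2c)^5B')$ then satisfies $x_{t+1}\le x_t^{4/5}$. As $x_0\le n$, we have $x_t\le e$ after $\lceil5\ln\ln n\rceil$ rounds.

From then on, use (11) with $s=\min\{1/(3L),\,G_t/(2cB)\}$, which gives $G_{t+1}\le(1-s/2)G_t$. Passing from a level $g$ to $g/2$ takes $O(L+B/g)$ rounds. Summing over the dyadic levels between $e(2c)^5B'$ and $\epsilon$ completes the proof. $\square$

We can now state the strengthened form of [4, Theorem 1].

**Theorem 2.** *Assume (H). Fix $C$, $\delta$, any $M>1/\delta$ and an integer $L>1/\delta$. Run the procedure with $6\ln\ln n\le t\le n$.*

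*(i) The multipliers $\beta$ are feasible for (1) on $\mathcal M$. With high probability, every optimization problem solved has at most $\lceil\delta n\rceil$ variables.*

*(ii) The multipliers satisfy*
$$E\sup_{x\in\mathcal S}\Big|\sum_iy_i\frac{\alpha_i^*}MK(X_i,x)-\sum_{\ell\in\mathcal M}y_\ell\beta_\ell K(X_\ell,x)\Big|=O\Big(\sqrt{\Lambda_n/t}+\rho_n\Big).$$

*(iii) If $\Lambda_n/t\to0$ and (4) holds, then for every $\epsilon>0$, with high probability,*
$$\mu(\mathrm{class}_{\rm full}\ne\mathrm{class}_{\rm sub})<\epsilon .$$

*For the linear, polynomial and Gaussian kernels, $\Lambda_n/t\to0$ with $t=\lceil6\ln\ln n\rceil$. For every Lipschitz kernel, it holds when $t/n^{d/(d+1)}\to\infty$.*

*Proof:* Feasibility holds by construction. Each of the $tL$ bags has more than $\delta n$ points with probability exponentially small in $n$. This proves (i).

Since $t-5\ln\ln n\ge t/6$, Theorem 1 gives $EG(\alpha^t)=O(\Lambda_n/t)$, uniformly in the data. Hence $E\|g^*-g_{\alpha^t}\|_\infty=O(\sqrt{\Lambda_n/t})$. Proposition 3 gives $E\|g_{\alpha^t}-Mg_\beta\|_\infty=O(\rho_n)$, and (ii) follows.

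Finally, $\mathrm{class}_{\rm sub}=\operatorname{sgn}f_{M\beta}$. Fix $\epsilon'>0$. By (2) and (ii), with high probability the two classifiers agree wherever $|f^*|>\epsilon'$. By (4) and Fatou's lemma, $\limsup_n\Pr\big(\mu(|f^*|\le\epsilon')\ge\epsilon\big)\to0$ as $\epsilon'\to0$. This proves (iii). $\square$

### 3.2 Lower bounds on the number of rounds

Take $C=1$ and the linear kernel on the unit ball of $\mathbb R^r$. For $\epsilon\le1$, Theorem 1 gives $E\|g_{\alpha^t}-g^*\|_\infty\le\epsilon$ after
$$5\ln\ln n+c\,rL^2/\epsilon^2$$
rounds. Each of the two terms has the right order.

**Theorem 3.** *(a) Fix $L\ge2$, and suppose that step (iii) returns extreme points of its solution sets. There are data sets in $\mathbb R$, of size $n=3k$, for which, with high probability, $\|g_{\alpha^t}-g^*\|_\infty\ge2/L$ for all $1\le t\le\frac12\ln\ln n$.*

*(b) Let $r,L\ge2$, $0<\epsilon\le1/2$ and $n\ge2(L+1)rL$. There is a data set of size $n$ in the unit ball of $\mathbb R^r$ such that, for $1\le t\le rL^2/(224\epsilon^2)$ and any choice of maximizers,*
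$$\Pr\big(\|g_{\alpha^t}-g^*\|_\infty\ge\epsilon\big)\ge1-2tLe^{-r/32}.$$

*Proof:* For a bag $R$ with solution $z$, put $w_R=w_\alpha+Lw_z$. Then $w_{\alpha^+}$ is the average of the $w_R$.

(a) Take $k$ copies each of $(0,+1)$, $(1,+1)$ and $(1,-1)$. Giving multiplier one to the points at $1$ and zero to the others is optimal, so $w^*=0$. For feasible $\alpha$, the number $-w_\alpha$ is the sum of the multipliers at the origin.

The optimality conditions in a bag provide $f(x)=w_Rx+b_R$ such that, for $i\in R$,
$$\alpha_i+z_i<1\ \Rightarrow\ y_if(X_i)\ge1,\qquad\alpha_i+z_i>0\ \Rightarrow\ y_if(X_i)\le1 .$$
If $w_z>0$, these give $f(1)\le1\le f(0)$, so $w_\alpha<w_R\le0$. If $w_z<0$, they give $f(1)\ge-1$ and $f(0)\le1$, so $-2\le w_R<w_\alpha$. By induction, all the $w_\alpha$ and $w_R$ lie in $[-2,0]$, and $|w_z|\le1$.

Put $T_R=\sum_{i\in R,\,X_i=1}y_i(1-\alpha_i)$. These numbers add up to $-w_\alpha\le2$, and the update changes each of them by at most one. With high probability, every bag in the rounds considered contains three points at the origin. One of the three ends with multiplier below one, so $f(0)\ge1$. If $T_R<-1$, some negative point of $R$ also ends with multiplier below one, so $f(1)\le-1$. In that case $w_R=-2$ and $w_{\alpha^+}\le-2/L$.

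Suppose that, at the start of a round, $N$ points at $1$ with a common label have multiplier zero. Up to sign, $T_{R_1}$ is a Binomial$(N,1/L)$ variable plus an independent term. Thus $|T_{R_1}|>N^{1/3}+2$, except with probability $O(N^{-1/6})$. When this holds and $N>L^3$, some bag has $T_R<-1$.

Furthermore, an extreme solution has at most one fractional multiplier among identical examples in a bag. So after the round, at least $N^{1/3}$ points at $1$ with a common label have multiplier zero. Initially $N=k$, and $k^{3^{-t}}\ge\exp((\ln n)^{0.4})$ for $t\le\frac12\ln\ln n$ and large $n$. A union bound over the rounds proves (a).

(b) Put $N=rL$, $p=2\epsilon/N$ and $u=(1,\dots,1)/\sqrt r$. For $j\le r$, let $x_j=e_j-u/\sqrt r+pu$. Take $L$ positive copies of each $x_j$, $N$ negative copies of $pu$, and $n-2N$ positive copies of the origin. Giving multiplier one to the first $2N$ points and zero to the others yields $w=0$ and $D=2N$, which is optimal. So $w^*=0$.

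A bag misses each $x_j$ independently, with probability $(1-1/L)^L\ge1/4$. By Chernoff's bound, with the stated probability, each of the $tL$ bags misses at least $r/8$ of the $x_j$ and contains more than $N$ copies of the origin. We work on this event.

If $v=\sum_j a_jx_j$ involves only the $x_j$ present in one bag, then
$$\|v\|^2\ge\sum_j a_j^2-\frac1r\Big(\sum_j a_j\Big)^2\ge\frac1{7r}\Big(\sum_j a_j\Big)^2 .$$
Consequently,
$$|\langle v,u\rangle|\le p\sqrt{7r}\,\|v\| .\tag{12}$$

Every bag solution gives multiplier one to all the negative points of the bag. Otherwise we could raise such a multiplier together with one at the origin, since the positive multipliers add up to at most $N$. The derivative of the objective in that direction is $L(2+p\langle w_R,u\rangle)$. It is positive because $p|\langle w_R,u\rangle|\le2NLp^2\le1$.

On this face of the admissible set, the linear part of $D$ is constant, so the solution minimizes $\|w_R\|$. If $w_R^0$ corresponds to any other point of the face, then (12) applies to $w_R-w_R^0$, and
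$$\|w_R-w_R^0\|^2\le\|w_R^0\|^2-\|w_R\|^2 .$$

Write $w_j=w_{\alpha^j}$. In the first round, balance the $n_R$ negative points of $R$ by points at the origin, so that $w_R^0=-Ln_Rpu$. Averaging over the bags gives
$$\|w_1\|\le2\epsilon,\qquad|\langle w_1,u\rangle+2\epsilon|\le2\epsilon p\sqrt{7r}.$$
In later rounds take $w_R^0=w_j$. Averaging and Jensen's inequality give
$$|\langle w_{j+1}-w_j,u\rangle|\le p\sqrt{7r}\,\big(\|w_j\|^2-\|w_{j+1}\|^2\big)^{1/2}.$$
Summing and using the Cauchy–Schwarz inequality,
$$|\langle w_t,u\rangle+2\epsilon|\le2\epsilon p\sqrt{7r}\,(1+\sqrt{t-1})\le2\epsilon p\sqrt{14rt}\le\epsilon .$$
Thus $|g_{\alpha^t}(u)-g^*(u)|\ge\epsilon$. $\square$

## 4 Conclusions

The stability theorem of [4] holds without any restriction on the support vectors, and its multipliers can be computed from problems of subsample size. For the linear, polynomial and Gaussian kernels, the number of bagging rounds grows only like $\ln\ln n$. For the linear kernel the dependence on $n$ is sharp. So is the dependence on the dimension, the number of bags and the accuracy, as long as $tL$ is small compared with $e^{r/32}$.

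The lower bounds concern this procedure and not all algorithms. We have also counted rounds with exactly solved subproblems, and not running time. For kernels that are merely Lipschitz, our bound on the number of rounds is polynomial in $n$, and we do not know whether that is necessary for uniform accuracy.
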